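# Learning to cover without a square-root floor: sharp regret for static and adaptive policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the learning-to-cover problem of Jacquillat and Li (2024), a planner must obtain $m$ successful facilities in $T$ periods with probability $1-\delta$, while the failure rate decays with the number of past attempts at rate $r$. Let $\beta_k=1/(1+r+\dots+r^{k-1})$. With a residual error, their main theorem states a regret of order $\max\{m^{\beta_T},\sqrt m\}$, provided that $\delta$ vanishes polynomially. We show that the $\sqrt m$ term is spurious. The optimal regret has order $m^{\beta_T}$ for every learning rate and residual error, with an explicit constant, and $\delta$ need not vanish. We also give an algorithm within $O(\log(1/\delta))$ facilities of the optimum. We then solve, up to the leading constant, the adaptive dynamic program that they formulated but did not solve. With a residual error, its regret exponent against a more demanding benchmark is $\min_k\max\{\beta_k,2^{-(T-k+1)}\}$. An asymptotically optimal policy learns with growing batches, deploys in period $k$, and corrects with shrinking batches.

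## 1. Introduction

An organization that deploys many sites in a few waves pays for two kinds of uncertainty. It does not know at first which sites are promising, so its early choices fail more often than necessary. Even well-chosen sites fail at random, so it must also open spares to meet its target reliably. Both costs fall when more waves are available, and they compete for the same waves.

**Example 1 (Clinical trials).** A sponsor has five activation rounds to obtain a given number of recruiting sites. It can run four pilots and launch in the last round, with a good predictive model and a large safety margin. It can also launch in the fourth round, with a weaker model, and keep the fifth to fill the remaining gap.

Jacquillat and Li (2024), henceforth JL, introduced *learning to cover* to study such deployments. Their main theorem concerns schedules fixed in advance, and measures regret against a planner who knows the best classifier from the start. It states that regret grows as $m^{\beta_T}$, except that it cannot fall below $\sqrt m$ when the best classifier makes errors. We ask whether that floor is real, and what can be gained by reacting to observed successes.

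#### Contributions.

Our first result corrects and strengthens their theorem, in the same model and against the same benchmark (Theorem 1).

- *No square-root floor.* The regret has order $m^{\beta_T}$ in every regime, and we give its constant. Where JL state $\Theta(\sqrt m)$, the true regret is polynomially smaller.
- *Fixed reliability.* We remove their assumption $\delta=o(m^{\beta_T-1})$.
- *Bounded optimality gap.* For fixed $\delta$, our algorithm is within $O(1)$ facilities of the optimum. The guarantee stated by JL is $o(m^{\beta_T})$ or $O(\sqrt m)$.

Our second result covers all adaptive policies (Theorem 2). It identifies the optimal regret, including its constant, and a policy that attains it. With a residual error and $\beta_{T-1}<1/2$, the main deployment should come before the last period. The resulting policy beats even the fully-learned static benchmark by a margin of order at least $\sqrt m$.

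## 2. Literature Review

The closest work is JL, and we know of no later improvement of its main theorem. The model, the growth rates of the pilot batches, and the leading constant under perfect or slow learning come from that paper. JL also study a re-solving heuristic and a final-period adjustment, from which they infer that adaptivity has limited value. They do not analyze the optimal adaptive policy.

Our learning phase relates to batched bandits, where similar grids and $\log\log$ round counts appear (Perchet et al. 2016, Gao et al. 2019). Our correction phase relates to multiple lot sizing under random yield (Grosfeld-Nir and Gerchak 2004), and above all to multistage sampling. Bartroff (2006, 2007) minimizes overshoot plus a cost per stage for a process with constant drift. The undershoot margins $b_j$ and the functions $G_j$ in Section 6 are his, up to scaling. So is the idea of bounding the remaining distance from below in probability. We adapt these tools to chance constraints and decision-dependent success rates. The new question is how to divide the horizon between learning and correction.

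Our probabilistic tool, Lemma 1, is a quantile inequality of a standard type (see Mason and Zhou 2012). We derive it from a Cramér-type expansion of Fan et al. (2012).

## 3. The learning and optimization setting

Fix an initial error $\varepsilon\in(0,1]$, a learnable share $p\in(0,1]$ and a learning rate $r>0$. Write
$$q=1-\varepsilon(1-p),\qquad a=\varepsilon p,\qquad \sigma=\sqrt{1-q}.$$
In period $t=1,\dots,T$, the planner attempts $A_t\in\mathbb Z_{\ge0}$ openings. Let $N_t=\sum_{s\le t}A_s$. Given the past, the number of successes is
$$B_t\sim\mathrm{Bin}(A_t,q_t),\qquad q_t=q-\frac{a}{(N_{t-1}+1)^r}.$$
Let $S_t=\sum_{s\le t}B_s$. The target is $S_T\ge m$, and the risk level $\delta\in(0,1/2)$ may depend on $m$. With $\Phi$ the standard normal distribution function, set
$$z=\Phi^{-1}(1-\delta),\qquad \ell=\log(1/\delta),\qquad n_\delta(d,x)=\min\{n:\ \mathbb P(\mathrm{Bin}(n,x)<d)\le\delta\}.$$
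Note that $z^2\le2\ell$ and $\ell>\log2$. For $1\le t\le k$, define
$$\beta_k=\frac1{1+r+\dots+r^{k-1}},\qquad w_{k,t}=\beta_kr^{k-t},\qquad Z_k=\prod_{t=1}^kw_{k,t}^{-w_{k,t}},\qquad \Lambda_k=aZ_k\Big(\frac mq\Big)^{\beta_k}.$$
The weights $w_{k,1},\dots,w_{k,k}$ sum to one.

Asymptotic statements refer to $m\to\infty$. Unless stated otherwise, implied constants may depend on $(\varepsilon,p,r,T)$, but not on $m$, $\delta$ or the policy.

## 4. The Core Model: Static Schedules

### 4.1. Problem formulation and benchmark

A *schedule* is a deterministic vector $A=(A_1,\dots,A_T)$. It is *feasible* if $\mathbb P(S_T<m)\le\delta$. Let $m^*$ be the least total of a feasible schedule. As in JL, the fully-learned benchmark and the regret are
$$\widehat m=n_\delta(m,q),\qquad \mathrm{Reg}^*=m^*-\widehat m .$$

Theorem 1 of JL assumes $\delta=o(m^{\beta_T-1})$. It states that $\mathrm{Reg}^*\sim\Lambda_T/q$ if $p=1$ or $\beta_T\ge1/2$, and that $\mathrm{Reg}^*=\Theta(\sqrt m)$ otherwise. In their notation, $\beta_T=\alpha_T(1-r)$ and $\Lambda_T/q=c_0\varepsilon p\,\zeta_Tm^{\beta_T}$.

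### 4.2. An algorithm with a bounded optimality gap

Define the *learning loss* of a schedule as
$$L(A)=a\sum_t\frac{A_t}{(N_{t-1}+1)^r},$$
so that $\mathbb ES_T=qN_T-L(A)$. Let $L_k(n)$ be the least loss of a $k$-period schedule with total $n$. It satisfies
$$L_1(n)=an,\qquad L_k(n)=\min_{0\le n'\le n}\Big\{L_{k-1}(n')+\frac{a(n-n')}{(n'+1)^r}\Big\}.$$

> **Algorithm 1.** Repeat, for $n=m,m+1,\dots$:
> 1. **Optimize.** Use the recursion to find a schedule $A^{(n)}$ attaining $L_T(n)$.
> 2. **Test.** Compute $\mathbb P(S_T<m)$ under $A^{(n)}$ by convolution. If it is at most $\delta$, return $A^{(n)}$ and $m^\dagger=n$.

The output satisfies the chance constraint for every finite $m$.

**Theorem 1.** *Fix $T\ge2$, $r>0$ and $\varepsilon,p\in(0,1]$. Assume that $\log(1/\delta)=o(m^{\beta_T})$. Then:*

*(i) $\mathrm{Reg}^*=(1+o(1))\,\Lambda_T/q$;*

*(ii) $m^\dagger\le m^*+O(\log(1/\delta))$;*

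*(iii) if $p<1$ and $r\ge1$, then $\mathrm{Reg}^*=\Lambda_T/q+O(\log(1/\delta))$.*

*Outline of the proof.* The proof rests on four lemmas and is given in full in EC.1. For a sum $S$ of independent Bernoulli variables, let $Q(S)$ be the largest integer $d$ with $\mathbb P(S<d)\le\delta$. For a schedule, write $Q(A)=Q(S_T)$, so that feasibility means $Q(A)\ge m$.

**Lemma 1 (Quantiles).** *If $S$ has mean $\mu$ and variance $v$, then $Q(S)=\mu-z\sqrt v+O(\ell)$. For every integer $d\ge1$ and every $x\in(0,1]$,*
$$x\,n_\delta(d,x)=d+z\sqrt{(1-x)d}+O(\ell).$$
*The implied constants are absolute.*

**Lemma 2 (Learning loss).** *For all integers $k,n\ge1$:*

*(a) $L_k(n)$ is nondecreasing in $n$, and $L_k(n)/n$ is nonincreasing in $n$;*

*(b) $\frac a2n^{\beta_k}\le L_k(n)\le aZ_kn^{\beta_k}$;*

*(c) for fixed $k$, $L_k(n)=aZ_kn^{\beta_k}+O\big(n^{\beta_k(1-r^{k-1})^+}\big)$.*

The learner and the benchmark face almost the same variance. Their safety buffers therefore cancel in the regret.

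**Lemma 3 (Cancellation).** *Assume that $\ell=o(m)$, and let $\widehat L=L_T(\widehat m)$. Uniformly over $T\ge2$,*
$$q\,\mathrm{Reg}^*=\widehat L+O\Big(\ell+\widehat L^2/m+\sqrt{\ell\widehat L}\Big).$$
*If $p<1$, the last error term can be omitted.*

A schedule could accept a higher loss in exchange for a lower variance. Strong convexity shows that this gains little, which yields part (ii).

**Lemma 4 (Separation).** *Under the assumptions of Theorem 1, every schedule $A$ with total $n\in[m,2m/q]$ satisfies $Q(A)\le Q(A^{(n)})+O(\ell)$.*

## 5. Implications and extensions

*The square-root term.* When $p<1$ and $\beta_T<1/2$, Theorem 1 contradicts the lower bound stated by JL, for instance at $\delta=1/m$. The discrepancy comes from Case 2 in the proof of their Lemma 3. There, the argument of $\Phi$ is a fraction whose numerator is bounded below by a negative number. Its denominator is then replaced by an upper bound, which moves a negative fraction in the wrong direction. This step inflates the safety buffer by a factor $\sqrt2$, and their $\Omega(\sqrt m)$ regret is the difference between the inflated buffer and the benchmark's.

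For a direct check, take $r=1$, $T=3$, $p<1$ and cumulative attempts $n^{1/3},n^{2/3},n$. Relative to $\mathrm{Bin}(n,q)$, the mean and the variance change by $O(n^{1/3})$. The standard deviation therefore changes by only $O(n^{-1/6})$.

*Range of reliability levels.* Some upper bound on $\ell$ is necessary. If $p=1$, then $\widehat m=m$, and a schedule with $m+R$ attempts misses the target whenever its first $R+1$ attempts fail. Feasibility thus requires $(R+1)\log((m+R)^r/a)\ge\ell$. So for $p=1$, our assumption cannot be relaxed by more than a logarithmic factor.

*Growing horizons.* Lemma 3 is uniform in $T$, so it also shows how many periods are useful.

**Corollary 1.** *Fix $\delta$ and $r\ne1$. Then $1+\mathrm{Reg}^*=\Theta(m^{\beta_T})$, with constants independent of $T\ge2$. In particular, $\mathrm{Reg}^*=O(m^{(1-r)^+})$ if and only if $T\ge\log\log m/|\log r|-O(1)$.*

## 6. Adaptive Environment: Learning and Correction

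### 6.1. Problem formulation and benchmark

A *policy* chooses $A_t$ as a function of the history $\mathcal F_{t-1}$, which may include an independent random seed. The dynamic program in the electronic companion of JL, with each attempt charged once, is
$$m^{\mathrm{ad}}=\inf\big\{\mathbb EN_T:\ \mathbb P(S_T<m\mid\mathcal F_{T-1})\le\delta\ \text{almost surely}\big\}.\tag{1}$$
We compare it to $m/q$, the expected cost of a fully-learned planner who opens facilities one at a time. Up to an additive constant, this benchmark is at least as demanding as $\widehat m$.

### 6.2. An asymptotically optimal policy

Following Bartroff (2006), define for $d\ge1$
$$b_j(d)=\sigma\sqrt{(1-2^{1-j})\,d\log d},\qquad G_j(d)=z\,\kappa_j\,d^{2^{-j}}(\log d)^{1/2-2^{-j}},$$
where
$$\kappa_1=\sigma,\qquad \kappa_j=\kappa_{j-1}\,\big[\sigma^2(1-2^{1-j})\big]^{2^{-j}}\,2^{2^{1-j}-1/2}\quad(j\ge2).$$
Set $b_j(0)=0$. Note that $G_1(d)=z\sigma\sqrt d$, and that every $G_j$ vanishes if $p=1$. Let
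$$C_k=\Lambda_k+G_{T-k+1}(m),\qquad C^*=\min_{2\le k\le T}C_k .$$
Let $D_t=(m-S_t)^+$ denote the remaining target.

> **Algorithm 2.** Choose $k\in\{2,\dots,T\}$ with $C_k=C^*$, and set $x_t=w_{k,t}Z_k(m/q)^{\beta_k}$ for $t\le k$.
> 1. **Learn.** For $t<k$, attempt $A_t=\lfloor x_t(N_{t-1}+1)^r\rfloor$.
> 2. **Undershoot.** For $k\le t<T$, attempt $A_t=\big\lfloor\big(D_{t-1}-b_{T-t+1}(D_{t-1})\big)^+/q_t\big\rfloor$.
> 3. **Close.** Attempt $A_T=n_\delta(D_{T-1},q_T)$.

**Theorem 2.** *Fix $T\ge2$, $r>0$ and $\varepsilon,p\in(0,1]$. Assume that $\limsup\delta<1/2$ and $\log(1/\delta)=m^{o(1)}$. Then*
$$m^{\mathrm{ad}}=\frac mq+\frac{1+o(1)}q\,\min_{2\le k\le T}\big\{\Lambda_k+G_{T-k+1}(m)\big\},$$
*and the expected cost of Algorithm 2 has the same expansion. If also $\delta m=o(C^*)$, the result remains true when the constraint in (1) is relaxed to $\mathbb P(S_T<m)\le\delta$.*

*Outline of the proof.* The full proof is in EC.2. Let $\mu_t=q_tA_t$, and define the *waste* in each period by
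$$W_t=\mathbb E\big[(B_t-D_{t-1})^+\mid\mathcal F_{t-1}\big]\quad(t<T),\qquad W_T=\mu_T-D_{T-1}.$$

**Lemma 5 (Cost identity).** *If $\mathbb EN_T<\infty$, then $q\,\mathbb EN_T-m=\mathbb E\big[L(A)+\sum_tW_t\big]$.*

**Lemma 6 (Upper bound).** *For large $m$, Algorithm 2 is feasible in (1) and satisfies $q\,\mathbb EN_T-m\le(1+o(1))C^*$.*

A general policy may time its main deployment at random, or spread it over several periods. We therefore bound loss plus waste path by path, by a convex combination of two consecutive values $C_k$.

**Lemma 7 (Lower bound).** *In either setting of Theorem 2, every feasible policy satisfies $q\,\mathbb EN_T-m\ge(1-o(1))C^*$.*

### 6.3. Discussion of results

For $p<1$, Theorem 2 gives $m^{\mathrm{ad}}-m/q=m^{\chi_T+o(1)}$, where
$$\chi_T=\min_{2\le k\le T}\max\{\beta_k,\,2^{-(T-k+1)}\}.$$

**Corollary 2 (Value of adaptivity).** *Under the assumptions of Theorem 2:*

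*(a) if $p=1$ or $\beta_{T-1}>1/2$, then $m^{\mathrm{ad}}-m/q\sim m^*-m/q$;*

*(b) if $p<1$ and $\beta_{T-1}<1/2$, then $\chi_T<1/2$, whereas $m^*-m/q\sim\widehat m-m/q\sim z\sigma\sqrt m/q$.*

Static schedules thus pay a square-root buffer relative to $m/q$, whether or not they have to learn. In case (b), adaptivity removes that buffer too. Table 1 compares the rates.

**Table 1.** Regret exponents for $p<1$.

| $r$ | Result | Benchmark | $T=2$ | $T=3$ | $T=4$ | $T=5$ | $T=6$ |
|---|---|---|---|---|---|---|---|
| 0.7 | Stated by JL | $\widehat m$ | 0.588 | 0.500 | 0.500 | 0.500 | 0.500 |
| 0.7 | Theorem 1 | $\widehat m$ | 0.588 | 0.457 | 0.395 | 0.361 | 0.340 |
| 0.7 | Theorem 2 | $m/q$ | 0.588 | 0.500 | 0.457 | 0.395 | 0.361 |
| 2 | Stated by JL | $\widehat m$ | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| 2 | Theorem 1 | $\widehat m$ | 1/3 | 1/7 | 1/15 | 1/31 | 1/63 |
| 2 | Theorem 2 | $m/q$ | 1/2 | 1/3 | 1/4 | 1/7 | 1/8 |

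The four learning curves that JL fit to real data all have a positive residual error and $r\ge0.544$. Each therefore has $\beta_T<1/2$ for $T\ge4$, and falls under Corollary 2(b) for $T\ge5$.

## 7. Conclusion

The regret of static learning to cover has order $m^{\beta_T}$ whether or not learning is perfect. For fixed $\delta$, a shortest-path schedule is optimal up to a bounded number of facilities. An adaptive planner faces a further choice between learning and correction, which Theorem 2 resolves to leading order. Like the main theorem of JL, our results take the learning curve as known. Estimating that curve online, and extending the sharp constants to facility-customer networks, remain open.

---

# Electronic Companion

Let $S$ be a sum of independent Bernoulli variables with mean $\mu$ and variance $v$. We use four known facts.

- **(F1)** (Bennett, Bernstein.) For $\lambda\ge0$, $\mathbb Ee^{\lambda(S-\mu)}\le\exp(v(e^\lambda-1-\lambda))$. Also, $\mathbb P(S<\mu-\sqrt{2v\ell}-\ell)\le e^{-\ell}$.
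- **(F2)** (Berry–Esseen.) If $v>0$, then $|\mathbb P(S\le\mu+x\sqrt v)-\Phi(x)|\le v^{-1/2}$ for all $x$.
- **(F3)** (Jogdeo and Samuels 1968.) $\mathbb P(S\le\lceil\mu\rceil)\ge1/2$. Hence, for an integer $d$, $\mathbb P(S<d)<1/2$ implies $\mu>d-1$.
- **(F4)** (Fan et al. 2012, Theorem 3, applied to $\mu-S$.) Let $\psi(\lambda)=\log\mathbb Ee^{\lambda(\mu-S)}$. If $v>0$ and $0\le x\le0.1\sqrt v$, then for some $|\vartheta|\le3.08$,
$$\mathbb P(S<\mu-x\sqrt v)=\Big(e^{x^2/2}\Phi(-x)+\frac\vartheta{\sqrt v}\Big)\inf_{\lambda\ge0}e^{\psi(\lambda)-\lambda x\sqrt v}.$$

## EC.1. Proofs from Sections 4 and 5

### EC.1.1. Proof of Lemma 1

The centered summands are bounded by one, so $\psi(\lambda)=v\lambda^2/2+O(v\lambda^3)$ on $[0,1]$. When $x/\sqrt v$ is small, the convex exponent in (F4) vanishes at $0$ and is nonnegative at $3x/\sqrt v$. Its minimum is attained between these points, and so equals $-x^2/2+O(x^3/\sqrt v)$. Also, $e^{x^2/2}\Phi(-x)\ge1/(\sqrt{2\pi}(1+x))$. Hence there are absolute constants $c,K>0$ such that
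$$\Big|\log\frac{\mathbb P(S<\mu-x\sqrt v)}{\Phi(-x)}\Big|\le\frac{K(1+x)^3}{\sqrt v}\qquad\text{if }x\ge0\text{ and }1+x\le c\sqrt v.\tag{2}$$
By (F3), we always have $Q(S)<\mu+1$.

Let $K'=\max\{100K,2/c\}$. If $\sqrt v<K'(1+z)$, then $v=O(\ell)$ and $z\sqrt v=O(\ell)$. By (F1), $Q(S)\ge\mu-O(\ell)$, which proves the first claim in this case.

Otherwise, set $h=50K(1+z)^2/\sqrt v$, so that $h\le(1+z)/2$. Consider $x\ge0$ with $|x-z|\le h$. Then (2) applies, and its right side is at most $8K(1+z)^3/\sqrt v<h(1+z)/6$. The derivative of $-\log\Phi(-x)$ is at least
$$\max\{x,\sqrt{2/\pi}\}\ge(1+x)/3\ge(1+z)/6 .$$
Taking $x=z+h$ gives $\mathbb P(S<\mu-x\sqrt v)<\delta$, so $Q(S)\ge\mu-(z+h)\sqrt v$. If $z\ge h$, taking $x=z-h$ gives a probability above $\delta$, so $Q(S)<\mu-(z-h)\sqrt v$. If $z<h$, then $Q(S)<\mu+1\le\mu-(z-h)\sqrt v+1$. Since $h\sqrt v=O(\ell)$, the first claim follows.

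For the second claim, one extra trial raises $Q$ by at most one. Thus $\mathrm{Bin}(n_\delta(d,x),x)$ has $Q=d$ exactly, and its mean satisfies
$$\mu-z\sqrt{(1-x)\mu}=d+O(\ell).\tag{3}$$
Let $g=|\sqrt\mu-\sqrt d|$. By (3), $(g-z)(\sqrt\mu+\sqrt d)\le O(\ell)$. So either $g\le z$ or $(g-z)g\le O(\ell)$, and in both cases $g=O(\sqrt\ell)$. Replacing $\mu$ by $d$ under the root in (3) therefore costs $O(\ell)$. ∎

### EC.1.2. Proof of Lemma 2

(a) Removing an attempt from the last nonempty period lowers the loss. Adding one there raises the loss by at most the average loss per attempt.

(b) Write $u_t=N_t+1$. For real $n>0$, let $x_t=w_{k,t}Z_kn^{\beta_k}$. Then $\sum_tx_t=Z_kn^{\beta_k}$ and $\prod_tx_t^{r^{k-t}}=n$. Choose $A_t=\lfloor x_tu_{t-1}^r\rfloor$. Period $t$ loses at most $ax_t$, and $u_t\ge1+A_t>x_tu_{t-1}^r$. Iterating,
$$u_k>x_ku_{k-1}^r\ge n.\tag{4}$$
For integer $n$ this gives $N_k\ge n$, and the upper bound follows from (a).

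Conversely, take any schedule with total $n\ge1$ and loss $L$. Since $u_t=1+\sum_{s\le t}(A_s/u_{s-1}^r)\,u_{s-1}^r$ and $u$ is nondecreasing,
$$\xi_t:=\frac{u_t}{u_{t-1}^r}\le1+\frac La,\qquad\text{and hence}\qquad u_t\le\Big(1+\frac La\Big)^{1/\beta_t}.\tag{5}$$
The first attempt alone loses $a$, so $2L/a\ge1+L/a\ge n^{\beta_k}$.

(c) We have the identities
$$\prod_t\xi_t^{w_{k,t}}=(n+1)^{\beta_k},\qquad \frac La=\sum_t\xi_t-\sum_tu_{t-1}^{1-r}.\tag{6}$$
The weighted AM–GM inequality gives $\sum_t\xi_t\ge\prod_t(\xi_t/w_{k,t})^{w_{k,t}}\ge Z_kn^{\beta_k}$. By (5), $u_{t-1}^{1-r}\le(1+L/a)^{(1-r^{k-1})^+}$. A minimizing schedule has $L\le aZ_kn^{\beta_k}$ by (b), and (c) follows. ∎

### EC.1.3. Proof of Lemma 3

The map $x\mapsto x(1-x)$ is 1-Lipschitz on $[0,1]$. For a schedule with total $n$, the variance $v(A)$ of $S_T$ therefore satisfies
$$|v(A)-q\sigma^2n|\le L(A).\tag{7}$$
Let $\widehat v=q\sigma^2\widehat m$. By Lemma 1 and (3), $\widehat m\sim m/q$ and $q\widehat m-z\sqrt{\widehat v}=m+O(\ell)$.

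Since $q_t\le q$, every feasible schedule has total at least $\widehat m$. Consider any schedule with total $\widehat m+R$, where $R\ge0$, and loss $L$. By (7), $|v(A)-\widehat v|\le qR+L$. Lemma 1 gives
$$Q(A)-m=qR-L-z\big(\sqrt{v(A)}-\sqrt{\widehat v}\big)+O(\ell).$$
It follows that
$$|Q(A)-m-(qR-L)|\le\gamma(qR+L)+\Delta\tag{8}$$
for either of the following choices.

- For any $p$, take $\gamma=\min\{1/2,(\ell/\widehat L)^{1/2}\}$ and $\Delta=O(\ell/\gamma)$. This uses $|\sqrt v-\sqrt{\widehat v}|\le|v-\widehat v|^{1/2}$ and $z\sqrt X\le\gamma X+z^2/(4\gamma)$.
- For $p<1$, take $\gamma=z/\sqrt{\widehat v}=O(\sqrt{\ell/m})$ and $\Delta=O(\ell)$. This uses $|\sqrt v-\sqrt{\widehat v}|\le|v-\widehat v|/\sqrt{\widehat v}$.

In both cases $\gamma\le1/2$ for large $m$.

If $A$ is feasible, then (8) and $L\ge\widehat L$ give $qR\ge(1-2\gamma)\widehat L-\Delta$.

Conversely, let $\tau=\widehat L/(q\widehat m)$. Since $\widehat L\le L_2(\widehat m)$, we have $\tau\to0$ uniformly in $T$. By Lemma 2(a), the loss of $A^{(\widehat m+R)}$ is at most $\widehat L+\tau qR$. By (8), this schedule is feasible once
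$$(1-\gamma-2\tau)\,qR\ge(1+\gamma)\widehat L+\Delta .$$

Together, these bounds give $q\,\mathrm{Reg}^*=\widehat L+O((\gamma+\tau)\widehat L+\Delta+1)$. The first choice of $\gamma$ yields the general estimate. The second yields the estimate for $p<1$, because $\widehat L\sqrt{\ell/m}\le\ell+\widehat L^2/m$. ∎

### EC.1.4. Proof of Lemma 4

Let $H=n^{\beta_T}$ and $\Psi(A)=L(A)+z\sqrt{v(A)}$. By Lemma 1, $Q(A)=qn-\Psi(A)+O(\ell)$. It suffices to show $\Psi(A)\ge\Psi(A^{(n)})-O(\ell)$, and we may assume $\Psi(A)\le\Psi(A^{(n)})$.

*Step 1: localization.* By (7),
$$L(A)-z\sqrt{L(A)}\le L_T(n)+z\sqrt{L_T(n)}.$$
Since $z^2=o(H)$, both schedules have loss $O(H)$. By (5) and the product identity in (6), there is a constant $K$ such that both satisfy
$$H/K\le\xi_t\le KH\qquad(1\le t\le T).\tag{9}$$
Use the coordinates $y_t=\log u_t$, with $y_0=0$ and $y_T=\log(n+1)$ fixed. As $\log\xi_t=y_t-ry_{t-1}$, the conditions (9) define a compact convex set $\mathcal K\subset\mathbb R^{T-1}$.

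On $\mathcal K$ we have $u_t=\Theta(H^{1/\beta_t})$ for $t\ge1$. Hence $u_{t-1}=o(u_t)$, and $u_{t-1}^{1-r}=\xi_tu_{t-1}/u_t=o(H)$. We extend $L$, $v$ and $\Psi$ to $\mathcal K$ by using the positive real batch sizes $u_t-u_{t-1}$.

*Step 2: strong convexity of $L$.* By (6), the second derivative of $L$ in a direction $h$, with $h_0=h_T=0$, is
$$a\sum_{t=1}^T\Big[\xi_t(h_t-rh_{t-1})^2-(1-r)^2u_{t-1}^{1-r}h_{t-1}^2\Big].$$
The linear map $h\mapsto(h_t-rh_{t-1})_t$ is injective. For large $m$, this expression is therefore at least $2cH\|h\|^2$, for a constant $c>0$. If $y^\circ$ minimizes $L$ on $\mathcal K$, then
$$L(y)\ge L(y^\circ)+cH\|y-y^\circ\|^2\qquad(y\in\mathcal K).\tag{10}$$
Rounding each $u_t^\circ$ upward gives a schedule with total $n$ and loss at most $L(y^\circ)+aT$. Thus $L(A^{(n)})\le L(y^\circ)+aT$. By (10), the point representing $A^{(n)}$ is within $O(H^{-1/2})$ of $y^\circ$.

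*Step 3: variation of $\sqrt v$.* Expanding $q_t(1-q_t)$ gives
$$v=q\sigma^2n+(2q-1)L-a^2\sum_t(u_t-u_{t-1})u_{t-1}^{-2r}.$$
Apart from its constant first term, this is a fixed linear combination of exponentials of affine functions of $y$. Each exponential is at most $\max_t\xi_t$, so $\|\nabla v\|=O(H)$. Moreover,
$$v\ge(u_T-u_{T-1})\,q_T(1-q_T)\ge q_T\,a\,(u_T-u_{T-1})u_{T-1}^{-r}=\Omega(H),$$
because $q_T\to q$. Hence $\sqrt v$ is $K'\sqrt H$-Lipschitz on $\mathcal K$, for a constant $K'$.

*Step 4: conclusion.* For $y\in\mathcal K$, write $s=\sqrt H\,\|y-y^\circ\|$. Steps 2 and 3 give
$$\Psi(y)-\Psi(y^\circ)\ge cs^2-K'zs\ge-O(z^2),\qquad \Psi(A^{(n)})\le\Psi(y^\circ)+O(1+z).$$
The lemma follows. ∎

### EC.1.5. Proofs of Theorem 1 and Corollary 1

(i) Lemma 2(c) gives $\widehat L\sim\Lambda_T$. Since $\ell=o(\widehat L)$ and $\widehat L=o(m)$, every error term in Lemma 3 is $o(\widehat L)$.

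(ii) Take an optimal schedule. Its mean exceeds $m-1$ by (F3), and $m^*\sim m/q$ by (i). Its largest success probability, $q_T$, is therefore at least $q/2$ for large $m$. Add $j=\lceil K\ell\rceil$ attempts to period $T$. The mean rises by at least $qj/2$, and the standard deviation by at most $\sqrt j$. For large $m$ we have $m^*+j\le2m/q$, so Lemmas 1 and 4 give
$$Q(A^{(m^*+j)})\ge m+qj/2-\sqrt{2\ell j}-O(\ell),$$
with an implied constant independent of $K$. For a large enough constant $K$, the right side is at least $m$. Hence $m^\dagger\le m^*+j$.

(iii) Here $\beta_T\le1/2$, so $\widehat L^2/m=O(1)$. Lemma 1 gives $\widehat m=(m/q)(1+O(\sqrt{\ell/m}))$. By Lemma 2(c),
$$\widehat L=aZ_T\widehat m^{\beta_T}+O(1)=\Lambda_T+O(\sqrt\ell).$$
The claim follows from Lemma 3 for $p<1$. ∎

For Corollary 1, let $\rho=\min\{r,1/r\}<1$. In decreasing order, the weights $w_{T,t}$ are at most $1,\rho,\rho^2,\dots$. Since $-w\log w\le\sqrt w$, we get $\log Z_T\le1/(1-\sqrt\rho)$. Lemma 2(b) then gives $\widehat L=\Theta(m^{\beta_T})$ uniformly in $T$. Lemma 3 and $\mathrm{Reg}^*\ge0$ give $1+\mathrm{Reg}^*=\Theta(\widehat L)$. Finally,
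$$\beta_T-(1-r)^+=\frac{|1-r|\,\rho^T}{1-\rho^T},$$
which is $O(1/\log m)$ exactly when $\rho^T\log m=O(1)$. ∎

## EC.2. Proofs from Section 6

Under the assumptions of Theorem 2, $z$ is bounded away from zero and $z=m^{o(1)}$. For $p<1$, the definitions give the following properties.

- **(G1)** On $[e,\infty)$, $G_j(d)$ is increasing and $G_j(d)/d$ is decreasing.
- **(G2)** For $j\ge2$, $G_{j-1}(b_j(d))/G_j(d)\to1$ as $d\to\infty$. This ratio does not involve $z$.
- **(G3)** For fixed $\eta\in(0,1)$, $G_j(d)=d^{2^{-j}+o(1)}$ uniformly over $d\in[m^\eta,m]$.

### EC.2.1. Proof of Lemma 5

Since $D_t=(D_{t-1}-B_t)^+$, we have $B_t=D_{t-1}-D_t+(B_t-D_{t-1})^+$. Summing over $t<T$, with $D_0=m$, gives
$$S_T-m=\sum_{t<T}(B_t-D_{t-1})^++B_T-D_{T-1}.$$
Take expectations, and use $\mathbb ES_T=\mathbb E\sum_t\mu_t=\mathbb E[qN_T-L(A)]$. ∎

### EC.2.2. Proof of Lemma 6

*Step 1: learning loss.* The first $k-1$ periods lose at most $a\sum_{t<k}x_t=O(m^{\beta_k})$. By (5), $N_{k-1}=O(m^{\beta_k/\beta_{k-1}})=o(m)$. So for large $m$, $W_t=0$ for all $t<k$. By (4) with $n=m/q$,
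$$0\le q-q_t\le\bar e:=ax_kq/m=O(m^{\beta_k-1})\qquad(t\ge k).$$
In particular, $q_t>0$ for $t\ge k$. The policy is thus well defined, has bounded cost, and is feasible by its last step. Moreover,
$$L(A)\le a\sum_{t<k}x_t+\bar eN_T=\Lambda_k+\frac{ax_k}m\,(qN_T-m).$$
Lemma 5 gives
$$\Big(1-\frac{ax_k}m\Big)(q\,\mathbb EN_T-m)\le\Lambda_k+\mathbb E\sum_{t\ge k}W_t,\tag{11}$$
where $ax_k/m\to0$.

If $p=1$, then $k=T$ for large $m$. Lemma 1 gives $W_T\le z\sqrt{\bar em}+O(\ell)=o(\Lambda_T)$, and the lemma follows. From now on, let $p<1$.

*Step 2: waste.* We prove the following by induction on $j=1,\dots,T-k+1$, writing $t=T-j+1$.

**Claim 1.** *For each fixed $\eta\in(0,1)$, uniformly over $h\in[m^\eta,m]$ and histories with $D_{t-1}\le h$,*
$$\mathbb E\Big[\sum_{s\ge t}W_s\ \Big|\ \mathcal F_{t-1}\Big]\le(1+o(1))\,G_j(h).$$

Write $d=D_{t-1}$ and $\eta'=\eta2^{-j-1}$. For $t\le s<T$ we have $W_s\le\mu_s\le d$, and Lemma 1 gives $W_T\le d+O(\ell)$. If $d\le m^{\eta'}$, the sum is thus at most $Tm^{\eta'}+O(\ell)=o(G_j(h))$. By (G1), it remains to prove the bound $(1+o(1))G_j(d)$ for $d\in[m^{\eta'},m]$.

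For $j=1$, this follows from Lemma 1, because $1-q_T=\sigma^2+o(1)$.

For $j\ge2$, let $b=b_j(d)$ and $\lambda=b/(\sigma^2d)$. Then $d-b-1\le\mu_t\le d-b$, and the conditional variance of $B_t$ is at most $(\sigma^2+\bar e)d$. By $x^+\le e^{\lambda x}/\lambda$ and (F1),
$$W_t\le\lambda^{-1}\exp\big((\sigma^2+\bar e)\,d\,(e^\lambda-1-\lambda)-\lambda b\big).$$
The exponent equals $-(\tfrac12-2^{-j})\log d+O((\bar e+\lambda)\log d)$, and this error term tends to zero. Since $\lambda^{-1}=O(\sqrt{d/\log d})$,
$$W_t=O\big(d^{2^{-j}}/\sqrt{\log d}\big)=o(G_j(d)).$$

Next, $h'=\max\{D_t,b\}$ lies in $[m^{\eta'/2},m]$. By the induction hypothesis and (G1), the expected waste after period $t$, given $\mathcal F_t$, is at most
$$(1+o(1))\,G_{j-1}(h')\le(1+o(1))\,G_{j-1}(b)\,h'/b .$$
Since $h'\le b+|d-b-B_t|$, we have $\mathbb E[h'\mid\mathcal F_{t-1}]\le b+1+\sqrt d=(1+o(1))b$. Property (G2) completes the induction.

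Claim 1 with $j=T-k+1$ and $h=m$, inserted in (11), proves the lemma. ∎

### EC.2.3. Proof of Lemma 7

Take a feasible policy, which we may assume has $\mathbb EN_T<\infty$. Let
$$\varphi=\mathbb P(S_T<m\mid\mathcal F_{T-1}),\qquad Y=L(A)+\sum_tW_t .$$
All estimates below are uniform over policies. We have $W_t\ge0$ for $t<T$, and $W_T\ge-m$. By (F3), $W_T>-1$ whenever $\varphi<1/2$. Hence, on every path,
$$Y\ge-1-m\,\mathbf 1\{\varphi\ge1/2\}.\tag{12}$$

*Step 1: a good event.* Under constraint (1), set $\delta'=\delta$. Under the relaxed constraint, set $\delta'=\delta\log m$. In the latter case, $\delta=o(C^*/m)$ decays polynomially. So $\delta'\to0$ and $\log(1/\delta')\sim\ell$, and Markov's inequality gives $\mathbb P(\varphi>\delta')\le1/\log m$. In both cases, $\delta'<1/2$ for large $m$ and $\Phi^{-1}(1-\delta')\sim z$.

With $\omega=(\log m)^{1/4}$, define
$$\mathcal E=\{\varphi\le\delta'\}\cap\big\{|B_t-\mu_t|\le\omega\sqrt{\mu_t}\text{ for all }t<T\big\}.$$
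By the conditional Chebyshev inequality, $\mathbb P(\mathcal E)\ge1-1/\log m-T/\omega^2\to1$.

*Step 2: waste along a path.* We prove the following by induction on $j=1,\dots,T$, again writing $t=T-j+1$.

**Claim 2.** *Let $p<1$, and fix $\eta,\theta\in(0,1)$. For large $m$, every path in $\mathcal E$ with $d:=D_{t-1}\ge m^\eta$ satisfies $\sum_{s\ge t}W_s\ge(1-\theta)G_j(d)$.*

For $j=1$, the condition $\varphi\le\delta'$ forces $q_T>0$ and $A_T\ge n_{\delta'}(d,q_T)$. Since $1-q_T\ge\sigma^2$, Lemma 1 gives $W_T\ge(1-o(1))G_1(d)$.

For $j\ge2$, let $b=b_j(d)$ and $\gamma=\theta/4$.

<u>Case 1: $\mu_t\le d-(1-\gamma)b$.</u> Since $\omega\sqrt d=o(b)$, on $\mathcal E$ we have
$$D_t\ge(1-\gamma)b-\omega\sqrt d\ge(1-2\gamma)b\ge m^{\eta/2}.$$
Apply the induction hypothesis with parameters $(\eta/2,\gamma)$. Using $W_t\ge0$, (G1) and (G2),
$$\sum_{s\ge t}W_s\ge(1-\gamma)(1-2\gamma)\,G_{j-1}(b)\ge(1-\theta)\,G_j(d).$$

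<u>Case 2: $\mu_t>d-(1-\gamma)b$.</u> The waste $W_t$ is a function of $(A_t,q_t,d)$ alone, so we can estimate it without reference to $\mathcal E$. The conditional variance of $B_t$ is $\mu_t(1-q_t)\ge\sigma^2(d-b)$. By (F2),
$$\mathbb P\big(B_t>d+\sqrt d\mid\mathcal F_{t-1}\big)\ge\Phi(-x)-O(d^{-1/2}),\qquad x=\frac{(1-\gamma)b+\sqrt d}{\sigma\sqrt{d-b}}.$$
Here $\Phi(-x)=d^{-(1-\gamma)^2(1/2-2^{-j})+o(1)}$, which dominates $d^{-1/2}$. Using $1-(1-\gamma)^2\ge\gamma$ and $1/2-2^{-j}\ge1/4$, we obtain
$$W_t\ge d^{1/2-(1-\gamma)^2(1/2-2^{-j})-o(1)}\ge d^{2^{-j}+\gamma/4-o(1)}\ge G_j(d)+1,$$
where the last step uses (G3). On $\mathcal E$, the later waste terms sum to at least $-1$. This proves Claim 2.

*Step 3: combining loss and waste.* Fix $\theta\in(0,1/2)$ and a path in $\mathcal E$. Let $k$ be the first period with $qN_k\ge(1-\theta)m$. Such a period exists for large $m$. Otherwise,
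$$S_{T-1}+\mu_T\le(1-\theta)m+T\omega\sqrt m<m-1,$$
which contradicts $W_T>-1$.

Let $y=qN_{k-1}/m\in[0,1-\theta)$. Then
$$D_{k-1}\ge(1-y)m-T\omega\sqrt m=(1-o(1))(1-y)m .$$
Claim 2 and (G1) give
$$\sum_tW_t\ge(1-o(1))(1-y)\,G_{T-k+1}(m)-1.\tag{13}$$
This also holds for $p=1$, where the right side is $-1$.

Suppose first that $y\le\theta$. By Lemma 2, $L(A)\ge L_k(N_k)\ge(1-\theta-o(1))\Lambda_k$. With (13), this gives $Y\ge(1-\theta-o(1))C_k$.

Suppose next that $y>\theta$. Then $k\ge2$, and Lemma 2 gives $L(A)\ge L_{k-1}(N_{k-1})\ge(1-o(1))\,y\Lambda_{k-1}$. Both $y$ and $1-y$ exceed $\theta$. Also $\Lambda_k=o(\Lambda_{k-1})$ and $G_{T-k+2}(m)=o(1)\,G_{T-k+1}(m)$. Therefore,
$$Y\ge(1-o(1))\big[y\Lambda_{k-1}+(1-y)G_{T-k+1}(m)\big]=(1-o(1))\big[yC_{k-1}+(1-y)C_k\big].$$

For large $m$ we have $C_1\ge am/q\ge C^*$. In both cases, then, $Y\ge(1-\theta-o(1))C^*$, uniformly on $\mathcal E$.

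*Step 4: expectations.* Lemma 5 and (12) give
$$q\,\mathbb EN_T-m\ge(1-\theta-o(1))\,C^*\,\mathbb P(\mathcal E)-1-m\,\mathbb P(\varphi\ge1/2).$$
The last term is zero under constraint (1). Under the relaxed constraint, it is at most $2\delta m=o(C^*)$. Since $C^*\to\infty$ and $\theta$ is arbitrary, the lemma follows. ∎

### EC.2.4. Proofs of Theorem 2 and Corollary 2

A policy that is feasible in (1) also satisfies the relaxed constraint. Theorem 2 therefore follows from Lemmas 6 and 7. ∎

For Corollary 2, Lemma 1 gives $q\widehat m-m=z\sigma\sqrt m+O(\ell)$. With Theorem 1(i), this yields $qm^*-m\sim C_T$.

If $p=1$ or $\beta_{T-1}>1/2$, then $C_T=o(\Lambda_{T-1})$. Hence $C^*=C_T$ for large $m$, which proves (a).

If $p<1$ and $\beta_{T-1}<1/2$, then $T\ge3$ and $\chi_T\le\max\{\beta_{T-1},1/4\}<1/2$. Also $\Lambda_T=o(\sqrt m)$, so $C_T\sim z\sigma\sqrt m$. This proves (b). ∎
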